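# Inference of Stationary Hidden Markov Chains: Polynomial Time Below Convergence Rate $1/\sqrt k$, Sparse-Parity-Hard Above It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary finite Markov chain is hidden from view, and each state it visits shows one of $k$ letters. Say that the chain has rate $(C,\lambda)$ if $t$ steps multiply the $L^2$ norm of every mean-zero function by at most $C\lambda^t$. We ask how the rate governs the cost of inference from empirical data.

For fixed $k$, $C$ and $\lambda<1/\sqrt k$, we learn the law of $n$ consecutive letters from one sample path, to relative entropy $\epsilon$, in time polynomial in $n/\epsilon$. We estimate the entropy rate in time polynomial in $1/\epsilon$. These costs do not depend on the number of states, and we assume nothing about reversibility, rank or conditioning. The degree of the polynomial depends on $k,C,\lambda$ and is very large. The hypothesis is a prediction program, not a transition matrix.

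For every $k\ge2$ and $\lambda>1/\sqrt k$ there is a $C$ for which these tasks are intractable, assuming that sparse parity with noise is hard. No algorithm polynomial in the number of states and $1/\epsilon$ can then even tell a chain of entropy rate at most $\log k-\epsilon$ from uniformly random letters.

# 1 Introduction

## 1.1 Overview

An observer reads the letters emitted by a hidden Markov chain and wants to predict them. Does it help to know that the chain converges quickly?

Gillman's thesis [G] proposed this connection. After proving a Chernoff bound for random walks on expanders, he asked which structural properties allow efficient entropy estimation [G, §2.4]. He also asked which chains are determined by strings frequent enough to be measured [G, §4.1]. His entropy estimate covers unifilar walks on unweighted graphs.

We answer in terms of the convergence rate $\lambda$, with the alphabet size $k$ and the prefactor $C$ held fixed. For $\lambda<1/\sqrt k$, strings of logarithmic length determine the source, and inference takes polynomial time however large the chain is. For $\lambda>1/\sqrt k$ and a suitable $C$, inference is intractable under a standard assumption on sparse parities. With binary labels the dividing value is $1/\sqrt2$.

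## 1.2 Below the Threshold

A step of the chain shrinks the deviation from stationarity by about $\lambda$. Conditioning on a letter enlarges an $L^2$ norm by at most $\sqrt k$ on average. So for $\lambda\sqrt k<1$ the observer holds a bounded amount of information about the state.

This does not make old letters irrelevant. Let $\xi_t$ be fair bits. At time $t$, show $\xi_{t-1}+\xi_t \bmod 2$, and with probability $\delta$ also show $\xi_t$. Hidden states two steps apart are independent. Yet a predictor limited to the last $j$ letters loses $\delta(1-\delta)^j\log2$ per letter, so a good table of contexts has size exponential in $1/\delta$. At $\delta=0$ the initial state is never forgotten, as in Kaijser's example [Ka].

Our proof has three steps.

1. Only a bounded number of directions in $L^2$ escape contraction when we condition on a block of letters.
2. A homogeneous chain therefore cannot keep producing new long-lived directions as strings get longer. At some scale, the posterior after a long string is close to a signed combination of posteriors after short ones.
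3. A linear program finds such combinations along the observed string, using only the frequencies of short strings.

## 1.3 Above the Threshold

Let the letters act on a large set by random permutations. The resulting chain converges at a rate close to $1/\sqrt k$, but an observer who knows the permutations can undo every move. We store a few bits in this way and update them at rare, visible times. Occasionally the chain reports a noisy parity. At all other times it emits uniform letters.

## 1.4 Previous Work

Gilbert [Gi] showed that an $m$-state source is determined by the exact probabilities of strings shorter than $2m$. Theorem 2 below is a stable version, free of $m$, for chains below the threshold.

Polynomial-time learning from samples is known under nonsingularity conditions [MR, HKZ], and for certain sparse, well-conditioned chains [SKLV17]. General chains can be learned from conditional queries [KKMZ, LM], which one sample path does not provide.

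Without such conditions, Sharan, Kakade, Liang and Valiant [SKLV18] predict from a window of length $I/\epsilon$, where $I$ is the mutual information between past and future. See also Han, Jiang and Wu [HJW]. The cost is $k^{O(I/\epsilon)}$, which is exponential in $1/\epsilon$ even for bounded $I$. Logarithmic windows suffice under exponential forgetting [AZ, MY], but the example above shows that our class lacks this property.

Hardness proofs based on noisy parity appear in [KM*, MR], and proofs based on sparse constraints in [SKLV18]. Our reduction adds control of the convergence rate, down to $1/\sqrt k$.

Three devices are borrowed. Lemma 1 iterates a two-norm inequality in the manner of [IM]. The normalized tensor square in Lemma 2 comes from work on threshold rank [BRS]. Solving one linear program over a whole prefix, to keep errors from compounding, is an idea of Golowich, Liu and Shetty [GLS].

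## 1.5 Organization

Section 2 states the results and proves the structural lemmas. Section 3 gives the algorithm, and Section 4 proves hardness. Section 5 lists open questions.

# 2 Convergence Rates and Short Strings

## 2.1 Preliminaries

A *hidden Markov chain (hmc)* is a finite, ergodic, time-homogeneous Markov chain $X_t$ in its stationary distribution $\pi$, together with a labelling $\chi$ of its states by an alphabet of $k\ge2$ letters. Its output is $Y_t=\chi(X_t)$. Write $\Pr[u]$ for the probability of the string $u$, $\mathcal L_n$ for the law of $n$ consecutive letters, and $h$ for the entropy rate. Relative entropy is $D(\cdot\|\cdot)$.

Norms $\|f\|$ and inner products are those of $L^2(\pi)$, and $\|f\|_1=\mathrm E_\pi|f|$. Let $(Pf)(x)=\mathrm E[f(X_0)\mid X_1=x]$.

**Definition 1** *An hmc has* rate $(C,\lambda)$ *if $\|P^tf\|\le C\lambda^t\|f\|$ for all $t\ge0$ and all $f$ of mean zero.*

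**Definition 2** *A* predictor *is a program that maps each string $u$ shorter than $n$ to a distribution $Q(\cdot|u)$ on letters. It defines a law $Q$ on strings of length $n$. Our time bounds apply both to finding a predictor and to running it.*

Put $M_\sigma f=P(1_{\chi=\sigma}f)$ and $M_w=M_{w_t}\cdots M_{w_1}$. The operators $M_\sigma$ are nonnegative and sum to $P$. Define
$$\alpha_u=M_u\mathbf 1,\qquad \beta_v=M_v^*\mathbf 1,\qquad S_t(f)=\sum_{|w|=t}\|M_wf\|.$$
Then $\Pr[uv]=\langle\alpha_u,\beta_v\rangle$. The function $\alpha_u/\Pr[u]$ is the density of the next state after $u$ has been seen.

## 2.2 Main Theorems

**Theorem 1** *Fix $k$, $C$ and $\lambda<1/\sqrt k$. There is an algorithm that takes $n\ge2$, $0<\epsilon\le1/2$, and one sample path of any hmc of rate $(C,\lambda)$. With probability at least $1-\epsilon$ it outputs a predictor with $D(\mathcal L_n\|Q)\le\epsilon$. Its sample length and running time are at most $(n/\epsilon)^c$, where $c$ depends only on $k,C,\lambda$.*

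**Corollary 1** *In the same setting, time $(1/\epsilon)^{O(1)}$ suffices to estimate $h$ within $\epsilon$, with probability at least $1-\epsilon$. It also suffices to find a program for a Markov source of order $O(1/\epsilon)$ from which the hmc has divergence at most $\epsilon$ per letter.*

**Theorem 2** *Fix $k$, $C$ and $\lambda<1/\sqrt k$. There is a $c$ such that the following holds for $n\ge2$ and $0<\epsilon\le1/2$. Suppose two hmc's of rate $(C,\lambda)$ agree within $(\epsilon/n)^c$ on the probability of every string of length at most $c\log(n/\epsilon)$. Then their laws on $n$ letters are within $\epsilon$ in total variation.*

In *$q$-sparse parity* the secret is a uniform vector $s\in\mathbb F_2^N$. A sample is a uniform $q$-subset of the coordinates, together with the sum of $s$ over it, flipped with probability $1/4$. We use the following form of a standard assumption (compare [Al, FPV]).

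**Sparse Parity Assumption.** *For every $c$ there is a $q$ such that randomized algorithms running in time $N^c$ have advantage $o(1)$ in distinguishing these samples from samples whose bits are uniformly random.*

**Theorem 3** *Fix $k\ge2$ and $1/\sqrt k<\lambda<1$. There is a $C$ such that, under the Sparse Parity Assumption, no algorithm polynomial in $m$, $n$ and $1/\epsilon$ does any of the following with probability $2/3$ for all hmc's of rate $(C,\lambda)$ with at most $m$ states:*

1. *discriminate an hmc with $h\le\log k-\epsilon$ from independent uniform letters;*
2. *estimate $h$ within $\epsilon$;*
3. *find a predictor with $D(\mathcal L_n\|Q)\le\epsilon$.*

*This holds even if the algorithm may draw independent sample paths.*

**Remarks.** (i) For a reversible chain one may take $C=1$, with $\lambda$ the largest absolute value of a nontrivial eigenvalue. Thus Theorem 1 covers every binary labelling of every non-bipartite Ramanujan graph of degree at least 7. It also covers any chain of rate $(C,\lambda)$ observed every $j$ steps, once $\lambda^j<1/\sqrt k$.

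(ii) Random emissions are included. Adjoining the emitted letter to the state does not change the rate.

(iii) Time-homogeneity matters. Let $x_t,\xi_t$ be fair bits and show $(x_t,\ \xi_{t-1}+\xi_t+s_tx_t)$ at time $t$. Also show $\xi_0$ at the beginning and a noisy copy of $\xi_n$ at the end. States two steps apart are independent, but a run is a sample of noisy parity with secret $s$.

Until Section 4, assume rate $(C,\lambda)$ with $\theta=\lambda\sqrt k<1$. *Constants* depend only on $k,C,\lambda$.

## 2.3 Few Directions Persist

**Lemma 1** *There is a constant $B\ge2$ such that $S_t(f)\le B\|f\|$ for all $t$ and $f$.*

**Proof.** Pointwise, $\sum_{|w|=t}|M_wf|\le P^t|f|$. By Cauchy–Schwarz,
$$S_t(f)\le k^{t/2}\big\|P^t|f|\big\|\le C\theta^t\|f\|+k^{t/2}\|f\|_1 .$$
Choose $t_0\ge1$ with $C\theta^{t_0}\le1/2$. Since $\sum_{|w|=t}\|M_wf\|_1\le\|f\|$ for every $t$, we get
$$S_{(j+1)t_0}(f)\le \tfrac12S_{jt_0}(f)+k^{t_0/2}\|f\|.$$
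Hence $S_{jt_0}(f)\le2k^{t_0/2}\|f\|$. Fewer than $t_0$ further steps cost a factor of at most $k^{t_0/2}$. Take $B=2k^{t_0}$. ∎

**Lemma 2** *There are constants $\tau\ge2$ and $R$ such that any $R$ functions of norm at most 1 include two, $f$ and $g$, with $S_\tau(f-g)\le1/4$.*

**Proof.** Let $f_1,\dots,f_r$ be orthonormal. Put $F=(f_1,\dots,f_r)^T$ and $G=FF^T/|F|$, with $G=0$ where $F=0$. Here $|\cdot|$ is the Euclidean norm on vectors and on matrices, and operators act entrywise. Thus $\|F\|=\|G\|=\sqrt r$.

For a unit vector $e$, nonnegativity of $M_w$ and Cauchy–Schwarz give, pointwise,
$$(e^TM_wF)^2\le (M_w|F|)\cdot e^T(M_wG)e .$$
So $|M_wF|^2\le (M_w|F|)\,|M_wG|$. Integrating, summing over $|w|=\tau$, and applying Lemma 1 to $|F|$, we obtain
$$\sum_w\|M_wF\|\le (B\sqrt r)^{1/2}\Big(\sum_w\|M_wG\|\Big)^{1/2}. \tag{2.1}$$

The matrices $M_wG(x)$ are positive semidefinite, so their pairwise inner products are nonnegative. Therefore $\sum_w|M_wG|^2\le|P^\tau G|^2$.

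The mean $\mathrm E_\pi G$ is positive semidefinite with trace at most $\sqrt r$. Its operator norm is at most 1, because $e^TGe\le|e^TF|$. Hence $|\mathrm E_\pi G|\le r^{1/4}$, and
$$\sum_w\|M_wG\|\le k^{\tau/2}\|P^\tau G\|\le C\theta^\tau\sqrt r+k^{\tau/2}r^{1/4}.$$
With (2.1) this gives
$$\frac1r\sum_iS_\tau(f_i)\le\frac1{\sqrt r}\sum_w\|M_wF\|\le\Big(BC\theta^\tau+Bk^{\tau/2}r^{-1/4}\Big)^{1/2}.$$
Choose $\tau\ge2$, and then $r$, to make the right side less than $1/16$.

Take a maximal orthonormal family whose members satisfy $S_\tau(f_i)>1/16$. Its span $E$ has dimension less than $r$. By maximality, $S_\tau(f)\le\|f\|/16$ on $E^\perp$. For $f,g$ in the unit ball it follows that
$$S_\tau(f-g)\le\tfrac18+B\|\mathrm{proj}_E(f-g)\|.$$
Among $R>(1+16B)^r$ points in the unit ball of $E$, two are within $1/(8B)$ of each other. ∎

## 2.4 Reducing Long Strings to Short Ones

Let $[f]_\ell$ be the least value of $\max_z|c_z|$ over representations $f=\sum_{|z|=\ell}c_z\alpha_z$, or $\infty$ if there is none. We have $\alpha_z=\sum_\sigma\alpha_{\sigma z}$ and $M_\sigma\alpha_z=\alpha_{z\sigma}$. Hence
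$$[\mathbf 1]_0=1,\qquad [f]_{\ell+1}\le[f]_\ell,\qquad [M_\sigma f]_{\ell+1}\le[f]_\ell. \tag{2.2}$$
Put $\kappa=4k$ and define the *weight*
$$W_\ell(f)=\|f\|+\kappa^{-\ell}[f]_\ell .$$
It is nonincreasing in $\ell$.

**Definition 3** *A pair $\ell<\ell'$ is* stalled *if for every $f$ with $W_{\ell'}(f)\le1$ there is a $\psi$ with $W_\ell(\psi)\le1$ and $S_\tau(f-\psi)\le1/4$.*

**Lemma 3** *In any increasing sequence of lengths, fewer than $R$ consecutive pairs fail to be stalled.*

**Proof.** Choose a witness $f$ for each failing pair. An earlier witness is an admissible $\psi$ for every later pair. So the witnesses lie in the unit ball and are pairwise more than $1/4$ apart under $S_\tau$. Apply Lemma 2. ∎

In the next lemma the coefficients depend on $\ell$, while the error depends on $T$. We will take $T$ much larger than $\ell$.

**Lemma 4** *Let $T=J\tau$ with $2^J\ge4nB$, and suppose that $(\ell,\ell+2T)$ is stalled. For each $t\le n$ there are functions $\psi_p$ and $e_u$ such that, for all $|u|=t$,*
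$$\alpha_u=\sum_{u=ps,\ |s|\le2T}M_s\psi_p+e_u .$$
*They satisfy*
$$\sum_{|p|=i}[\psi_p]_\ell\le2B\kappa^\ell\quad\text{for each }i,\qquad\quad \sum_{|u|=t}\|e_u\|\le2nB^22^{-J}.$$

**Proof.** Write $W=W_{\ell+T}$. We first describe one round of $T$ letters, starting from any $f$ with $W(f)<\infty$.

Put $g_\emptyset=f$. Suppose $g_p$ has been defined, where $|p|=i\tau$ and $i<J$. Set $j=\ell+T+i\tau$. Since $j\le\ell+2T$, scaling Definition 3 gives a $\psi_p$ with
$$W_\ell(\psi_p)\le W_j(g_p),\qquad S_\tau(g_p-\psi_p)\le W_j(g_p)/4.$$
For $|w|=\tau$ put $g_{pw}=M_w(g_p-\psi_p)$. We have $\kappa^{-j}[g_p-\psi_p]_j\le2W_j(g_p)$. So (2.2) gives
$$\sum_{|w|=\tau}W_{j+\tau}(g_{pw})\le\big(\tfrac14+2\cdot4^{-\tau}\big)W_j(g_p)\le\tfrac12W_j(g_p).$$
Consequently
$$\sum_{|p|=i\tau}W_\ell(\psi_p)\le2^{-i}W(f),\qquad \sum_{|w|=T}\|g_w\|\le2^{-J}W(f). \tag{2.3}$$

For $|w|=T$, unrolling the definition gives $M_wf=f_w+g_w$. Here $f_w=\sum M_s\psi_p$, summed over $w=ps$ with $|p|\in\{0,\tau,\dots,T-\tau\}$. By (2.2) and (2.3), $[f_w]_{\ell+T}\le2\kappa^\ell W(f)$. Therefore
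$$\sum_{|w|=T}\kappa^{-\ell-T}[f_w]_{\ell+T}\le2\cdot4^{-T}W(f)\le2^{-J}W(f). \tag{2.4}$$

Now repeat the rounds, discarding the remainders $g_w$. Put $F_\emptyset=\mathbf 1$ and $F_{uw}=(F_u)_w$. Let $V_i=\sum_{|u|=iT}W(F_u)$.

Suppose $u=u'u''$ with $|u'|=iT$. Then $\alpha_u-M_{u''}F_{u'}$ is the sum of the $i$ discarded remainders, each carried forward by the letters that follow it. Lemma 1 and (2.3) give, for every $t\ge iT$,
$$\sum_{|u|=t}\|\alpha_u-M_{u''}F_{u'}\|\le B2^{-J}(V_0+\dots+V_{i-1}). \tag{2.5}$$
Take $t=iT$, and use (2.4) and $\sum_u\|\alpha_u\|\le B$. This yields
$$V_i\le B+2B2^{-J}(V_0+\dots+V_{i-1}).$$
Since $V_0\le2$ and $2^J\ge4nB$, induction shows that $V_i\le2B$ for $i\le n$.

If $t\ge T$, apply (2.5) with $i=\lfloor t/T\rfloor$ and keep the $\psi_p$ from round $i$. If $t<T$, take $\psi_\emptyset=\mathbf 1$ and $e_u=0$. All other $\psi_p$ are zero. ∎

We also need short strings to test a function. Put $A_L(f)=\sum_{|y|=L}|\langle f,\beta_y\rangle|$. The $\beta_y$ are nonnegative and sum to $\mathbf 1$, so $A_L(f)\le\|f\|$.

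**Lemma 5** *There is an integer constant $b\ge1$ with the following property. Given $n$ and $0<\gamma\le1/2$, one can compute $L\ge1$ with $k^L\le(n/\gamma)^b$ such that*
$$|\langle f,\beta_v\rangle|\le a_vA_L(f)+\gamma_v\|f\|\qquad\text{for all } f \text{ and all } |v|\le n.$$
*Here $a_v,\gamma_v\ge0$ do not depend on $f$. For each $t\le n$ they satisfy $\sum_{|v|=t}a_v\le(n/\gamma)^b$ and $\sum_{|v|=t}\gamma_v\le\gamma$.*

**Proof.** Lemmas 1–4 use only that $k$ nonnegative operators sum to a $\pi$-preserving Markov operator of rate $(C,\lambda)$. So they apply to the adjoints $M_\sigma^*$. The roles of the $\alpha$'s are then played by the $\beta$'s, with strings reversed.

Take $J=\lceil\log_2(4nB^2/\gamma)\rceil$, $T=J\tau$ and $L=2RT$. Some consecutive pair $(\ell,\ell+2T)$ in the sequence $0,2T,\dots,L$ is stalled. Lemma 4 and (2.2) give
$$\beta_v=\sum_{|y|=L}c_{v,y}\beta_y+e_v.$$
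Put $a_v=\max_y|c_{v,y}|$ and $\gamma_v=\|e_v\|$. Then $\sum_v\gamma_v\le\gamma$, and
$$\sum_va_v\le\sum_{j\le2T}k^j\cdot2B\kappa^\ell\le4B\kappa^L.$$
Finally, $L=O(\log(n/\gamma))$. ∎

# 3 Inference from Empirical Data

## 3.1 The Prediction Algorithm

Fix $n$ and $0<\eta<1$, and put $\Lambda=6(n+1)^2/\eta$. The algorithm uses a scale $\ell$ for which
$$Z:=\kappa^\ell\ge4kB\Lambda.$$
Let $c_0=\lceil(12b+12)\log_2\kappa\rceil$, $J=c_0\ell$ and $T=J\tau$. Take $L$ from Lemma 5, applied with length $n+1$ and $\gamma=Z^{-11}$. Put
$$\xi=Z^{-12b-6},\qquad \zeta=\frac{\xi}{2Z^5k^{2T+L}}.$$

The algorithm handles formal linear combinations of the $\alpha_u$. It estimates their inner products with $\beta_y$ by substituting an empirical frequency for $\Pr[uy]$. Write $\hat A_L$ for the resulting estimate of $A_L$.

PREDICTION ALGORITHM.

**Input:** Estimates of $\Pr[u]$ for $|u|\le\ell+2T+L+1$, and a string $w$ shorter than $n$.

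**Output:** A distribution for the next letter.

Set $\hat p_0=1$. For $t=0,1,\dots,|w|$:

1. Introduce unknowns $c_{j,i,z}$, and write $f_0=\mathbf 1$ and
$$f_j=\sum_{i=\max(0,j-2T)}^{j}\ \sum_{|z|=\ell}c_{j,i,z}\,\alpha_{zw_{i+1}\cdots w_j},\qquad d_j=f_j-M_{w_j}f_{j-1}.$$
Solve the linear feasibility problem
$$|c_{j,i,z}|\le Z^2\hat p_i,\qquad \hat A_L(d_j)\le\xi\hat p_j\qquad(1\le j\le t).$$
2. For each letter $\sigma$, let $x_\sigma$ be the estimate of $\langle f_t,\beta_\sigma\rangle$.
3. If $t=|w|$, output the positive part of $x$, normalized. Otherwise let $\hat p_{t+1}$ be the power of 2 nearest in ratio to $x_{w_{t+1}}$.

The algorithm stops and outputs the uniform distribution if a program is infeasible, if $x$ has no positive entry, or if $x_{w_{t+1}}\notin[\hat p_t/(4Z),\,4\hat p_t]$.

Each program is solved afresh. Only the numbers $\hat p_i$ pass from one stage to the next, and they need only be correct within a factor of 2. Since $T$ and $L$ are $O(\log Z)$, the running time and $1/\zeta$ are $Z^{O(1)}$.

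**Lemma 6** *Suppose that $(\ell,\ell+2T)$ is stalled and that all input estimates are within $\zeta$. Then for each $t<n$, the output on $Y_1\cdots Y_t$ has expected $\ell^1$ distance at most $3\eta$ from the true conditional distribution.*

**Proof.** Draw $w$ from $\mathcal L_n$ and put $p_t=\Pr[w_1\cdots w_t]$. If $\phi\ge0$ is a function on strings of length $t$, Markov's inequality shows that
$$\phi(w_1\cdots w_t)\le\Lambda\, p_t\sum_{|u|=t}\phi(u)$$
with probability at least $1-1/\Lambda$.

Apply this to the sums bounded in Lemmas 1, 4 and 5. With probability at least $1-\eta$, the following hold for all $0\le i\le t\le n$. Here $p=w_1\cdots w_i$ and $s=w_{i+1}\cdots w_t$, and $\psi_p,e_{ps}$ come from Lemma 4 at length $t$.

- (a) $[\psi_p]_\ell\le Z^2p_i/2$.
- (b) $\|e_{ps}\|\le\xi Z^{-2}p_t$. This uses $2nB^22^{-J}\le\xi Z^{-3}$.
- (c) $p_i\sum_{|z|=\ell}\|\alpha_{zs}\|\le Zp_t$.
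- (d) $p_i\sum_\sigma a_{s\sigma}\le Z^{12b+1}p_t$.
- (e) $p_i\sum_\sigma\gamma_{s\sigma}\le Z^{-10}p_t$.
- (f) $p_i\le\Lambda k^{t-i}p_t$. In particular, $p_{t-1}\le Zp_t$.

Fix such a $w$. Assume inductively that $\hat p_i/p_i\in[1/2,2]$ for $i\le t$.

*Estimation error.* Take any coefficients obeying the bounds $|c_{j,i,z}|\le Z^2\hat p_i$. By (f), the absolute values of the coefficients in $f_j$ and $f_{j-1}$ sum to at most $Z^5k^{2T}\hat p_j$. The choice of $\zeta$ then gives
$$|\hat A_L(d_j)-A_L(d_j)|\le\xi\hat p_j/2,\qquad \sum_\sigma|x_\sigma-\langle f_t,\beta_\sigma\rangle|\le\xi\hat p_t/2. \tag{3.1}$$

*Feasibility.* For $j\ge1$ choose $f_j=\alpha_{w_1\cdots w_j}-e_{w_1\cdots w_j}$, represented as in Lemma 4. By (a), its coefficients are admissible. By (b) and (f),
$$A_L(d_j)\le\|d_j\|\le\xi Z^{-2}(p_j+p_{j-1})\le\xi\hat p_j/2.$$
Together with (3.1), this shows that the program is feasible.

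*Accuracy.* Now take any feasible solution. By (3.1), $A_L(d_j)\le3\xi p_j$. By (c),
$$\|f_j\|\le2(n+1)Z^3p_j\le Z^4p_j,$$
and so $\|d_j\|\le Z^6p_j$ by (f). The differences telescope:
$$f_t-\alpha_{w_1\cdots w_t}=\sum_{j=1}^tM_{w_{j+1}\cdots w_t}d_j.$$
Lemma 5 holds for all functions at once, so it applies even though $d_j$ depends on later letters. With (d) and (e) it gives
$$\sum_\sigma\big|\langle f_t,\beta_\sigma\rangle-\Pr[w_1\cdots w_t\sigma]\big|
\le\sum_{j,\sigma}|\langle d_j,\beta_{w_{j+1}\cdots w_t\sigma}\rangle|
\le n\big(3\xi Z^{12b+1}+Z^{-4}\big)p_t .$$
Adding the error in (3.1), we obtain
$$\sum_\sigma\big|x_\sigma-\Pr[w_1\cdots w_t\sigma]\big|\le Z^{-2}p_t. \tag{3.2}$$

By (f), $x_{w_{t+1}}$ approximates $p_{t+1}$ with relative error at most $1/Z$. So the algorithm does not stop early, and $\hat p_{t+1}/p_{t+1}\in[1/2,2]$. This completes the induction.

By (3.2), the normalized output has $\ell^1$ error at most $2Z^{-2}\le\eta$. The exceptional strings contribute at most $2\eta$ to the expectation. ∎

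## 3.2 Proofs of the Positive Results

Let $\ell_0$ be the least integer with $\kappa^{\ell_0}\ge4kB\Lambda$, and put $\ell_{a+1}=(1+2\tau c_0)\ell_a$. At scale $\ell=\ell_a$, the pair $(\ell,\ell+2T)$ is $(\ell_a,\ell_{a+1})$. We use the $2R$ scales with $a<2R$. At all of them, $Z=(n/\eta)^{O(1)}$. By Lemma 3, more than half of them are stalled.

**Proof of Theorem 2.** Take $\eta=\epsilon/(3n)$. Some scale is stalled for both chains. Run the Prediction Algorithm at that scale on the string probabilities of the first chain. For large $c$, these are valid estimates for both chains.

Sum the errors of Lemma 6 over the $n$ letters. The resulting law is within $3n\eta/2$ of each chain's law in total variation. ∎

**Proof of Theorem 1.** Let $\phi$ depend on $j$ consecutive letters, with $|\phi|\le1$. Its covariance at lag $t\ge j$ is at most $C\lambda^{t-j}$ in absolute value. So its average over $N$ positions has variance at most
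$$\big(2j+2C/(1-\lambda)\big)/N. \tag{3.3}$$

Put $\delta=\epsilon/(8n)$ and $\eta=\epsilon\delta/(12kn)$. By (3.3) and Chebyshev's inequality, a sample of polynomial length gives all the required estimates with probability at least $1-\epsilon/2$.

At each scale, mix the output $\tilde q$ of the Prediction Algorithm with the uniform distribution, obtaining $q=(1-\delta)\tilde q+\delta/k$. For any distribution $p$ on letters, comparison with $(1-\delta)p+\delta/k$ shows that
$$D(p\|q)\le2\delta+(k/\delta)\sum_\sigma|p_\sigma-\tilde q_\sigma|.$$
At a stalled scale, Lemma 6 and the chain rule therefore give
$$D(\mathcal L_n\|Q)\le n(2\delta+3k\eta/\delta)=\epsilon/2.$$

It remains to choose among the $2R$ predictors. Each has $0\le-\log Q\le n\log(k/\delta)$. On a second stretch of the path, estimate each $\mathrm E[-\log Q]$ within $\epsilon/4$, and choose the smallest.

To bound the failure probability, condition on the first stretch $u$. By Cauchy–Schwarz, a subsequent event of stationary probability at most $\rho$ has conditional probability at most $\sqrt\rho\,\|\alpha_u\|/\Pr[u]$. The average of this over $u$ is at most $B\sqrt\rho$. So by (3.3), polynomial length again suffices for failure probability $\epsilon/2$. The chosen predictor satisfies $D(\mathcal L_n\|Q)\le\epsilon$. ∎

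**Proof of Corollary 1.** By Jensen's inequality and Lemma 1,
$$I(X_0;Y_{-t},\dots,Y_{-1})\le\sum_{|u|=t}\Pr[u]\log\frac{\|\alpha_u\|^2}{\Pr[u]^2}\le2\log B.$$
The quantity $H(\mathcal L_n)-nh$ is the mutual information between $n$ letters and the infinite past. It therefore lies in $[0,2\log B]$. Conditional entropies decrease, so also
$$H(Y_n\mid Y_1,\dots,Y_{n-1})\le h+(2\log B)/n.$$

Apply Theorem 1 with $n=\lceil4\log B/\epsilon\rceil$ and accuracy $\epsilon/2$. The estimated value of $\mathrm E[-\log Q]/n$ is within $\epsilon$ of $h$. The last conditional distribution of $Q$ defines the required Markov source. ∎

# 4 Hardness of Inference

We prove Theorem 3. The alphabet is $\{0,\dots,k-1\}$. Fix $\lambda>1/\sqrt k$, and choose $t$ with
$$(t+1)^2k^{-(t-1)/2}<\lambda^t. \tag{4.1}$$
Put $C=\lambda^{-t}$. Any chain for which $P^t$ has norm at most $\lambda^t$ on mean-zero functions has rate $(C,\lambda)$. Note that $C$ does not depend on the sparsity $q$. Asymptotic notation refers to $N\to\infty$ with $q$ fixed.

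## 4.1 Registers That Mix

A *register* holds an ordered pair of distinct elements of some set $\{1,\dots,N_j\}$. Its *bit* is 0 if the pair is increasing, and 1 otherwise. To *write* 0 or 1 is to set the pair to $(1,2)$ or $(2,1)$.

Let $\Omega$ be the set of configurations of $q$ registers and one *index* $x\in\{1,\dots,2N\}$. Each letter acts on $\Omega$ through a permutation of each underlying set. If we write a bit in register $j$ and then apply a string $u$, the bit changes by an amount $\varphi_j(u)$ that does not depend on the bit written. Let $U$ be the average of the $k$ permutation operators on $L^2(\Omega)$.

**Lemma 7** *One can fix $N_1,\dots,N_q$ and the permutations of the registers so that the following holds with probability $1-o(1)$ over independent uniform permutations of the index. For all $j\le t$, the operator $U^j$ has norm at most $(j+2)k^{-j/2}$ on mean-zero functions.*

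**Proof.** We use the strong convergence theorems of Bordenave and Collins [BC]. Let $k$ independent uniform permutations of a growing set act on mean-zero functions, either of points or of ordered pairs of distinct points. Write $U_w$ for the operator of the string $w$, and $L_w$ for the corresponding operator in the regular representation of the free group. Then, for fixed $j$ and fixed matrices $V_w$,
$$\Big\|\sum_{|w|=j}V_w\otimes U_w\Big\|\longrightarrow\Big\|\sum_{|w|=j}V_w\otimes L_w\Big\|$$
in probability. (For the passage to matrix coefficients, see [Ma].)

If $V$ is a unitary representation, Fell's absorption principle identifies the limit with $\|\sum_wL_w\|$. By Haagerup's inequality [Ha], this is at most $(j+1)k^{j/2}$.

Add the factors of $\Omega$ one at a time, with the index last. Writing $L^2_0$ for mean-zero functions, we have the invariant decomposition
$$L^2_0(\Omega'\times\Omega'')=L^2_0(\Omega')\oplus\big(L^2(\Omega')\otimes L^2_0(\Omega'')\big).$$
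The bound holds on the first summand by induction. It holds on the second with probability tending to 1 as $\Omega''$ grows. ∎

## 4.2 The Hard Chain

Choose $\ell$ with $N^2\le k^\ell<kN^2$. A state is a triple $(y,c,\omega)$. Here $y$ is its label, $\omega\in\Omega$, and $c\in\{0,\dots,\ell\}$ counts zeros, with $c=0$ exactly when $y\ne0$. When the next letter is $y'$, the counter becomes $0$ if $y'\ne0$, and $(c\bmod\ell)+1$ otherwise.

In an *ordinary step*, $y'$ is uniform and acts on $\omega$. The chain takes an ordinary step whenever $c<\ell$.

The secret consists of bits $s_j(x)$ for $j\le q$ and $x\le N$. When $c=\ell$, the chain does one of the following, and then resets the index to 1.

**Case 1: $x>N$ (a start).** The letter $y'$ is uniform. Write 0 in register 1, and independent fair bits in the other registers.

**Case 2: $x\le N$ (a tick).** Let $b_j$ be the bit of register $j$ plus $s_j(x)$. Draw $y'$ uniformly. If $y'\in\{0,1\}$, replace it by $b_q$, flipped with probability $1/4$. Write $b_j$ in register $j+1$ for each $j<q$, and a fresh fair bit in register 1.

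For large $N$ there are at most $N^2$ states.

**Lemma 8** *Assume the conclusion of Lemma 7. For large $N$ and every secret, this chain is ergodic and has rate $(C,\lambda)$. Its stationary distribution is $(1+o(1))\pi_0$ pointwise, where $\pi_0$ is stationary for the chain that takes only ordinary steps. The same holds with flip probability $1/2$.*

**Proof.** First consider the chain with only ordinary steps. Under $\pi_0$, the configuration $\omega$ is uniform and independent of $(y,c)$. Let $f,g$ have norm 1, with $g$ of mean zero. We bound $\mathrm E[g(X_0)f(X_t)]$.

The event that all $t$ letters are zero contributes at most $k^{-t/2}$, by Cauchy–Schwarz. For $j<t$, let $E_j$ be the event that the letters end in exactly $j$ zeros. On $E_j$, the state $X_t$ is a function of $\omega_{t-j-1}$ and the last $j+1$ letters. Those letters are independent of everything before them.

We may therefore replace $g(X_0)$ on $E_j$ by its conditional expectation given $\omega_{t-j-1}$. This is $U^{t-j-1}\mathrm E[g(X_0)\mid\omega_0]$. So $E_j$ contributes at most
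$$(t+1)k^{-(t-j-1)/2}\Pr[E_j]^{1/2}\le(t+1)k^{-(t-1)/2}.$$
The sum of the contributions is at most the left side of (4.1).

Now let $K$ and $K_0$ be the transition matrices of the hard chain and the ordinary chain. Let $\pi$ be any stationary distribution of $K$. The signed measure $\nu=\pi(K-K_0)$ has total mass zero and variation $O(N^{-2})$. It is supported on states with $c\le1$, where $\pi_0\ge1/(2k|\Omega|)$. Its density thus has $L^2(\pi_0)$ norm $O(N^{-3/2})$.

Since $\pi-\pi_0=\sum_{j\ge0}\nu K_0^j$, the density of $\pi-\pi_0$ obeys the same bound. Hence $\pi/\pi_0=1+O(1/N)$ on states with $c\le1$. A state with $c\ge2$ has a unique predecessor, from which it is entered with probability $1/k$ in both chains. So the estimate holds everywhere.

Finally, compare the normalized matrices
$$\big(\sqrt{\pi(a)/\pi(a')}\,K(a,a')\big)\quad\text{and}\quad\big(\sqrt{\pi_0(a)/\pi_0(a')}\,K_0(a,a')\big).$$
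Replacing $\pi$ by $\pi_0$ in the first changes it by $o(1)$ in operator norm. The remaining difference lies in rows with $c=\ell$ and columns with $c\le1$. Its squared Euclidean norm is $O(N^{-2}|\Omega|)=o(1)$.

Thus the $t$-step norms on mean-zero functions differ by $o(1)$. The strict inequality (4.1) gives the rate, and with it ergodicity. ∎

Cut the output at the visits to $c=\ell$, and call the pieces *epochs*. The first letter of an epoch comes from Case 1 or Case 2. The remaining letters form its *body*, which determines its final index. Call the epoch a start or a tick according to that index.

Under uniform letters, epochs are independent and identically distributed. Let $\mu$ be the law of their final index. Flip probability $1/2$ produces uniform letters, so Lemma 8 gives $\mu(x)=(1+o(1))/(2N)$.

Call a letter *informative* if it immediately follows a start epoch and $q$ consecutive tick epochs.

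**Lemma 9** *Given the past, each letter that is not informative is uniform. An informative letter is drawn as in Case 2 with*
$$b_q=\sum_{j=1}^q\big(s_j(x_j)+\varphi_j(u_j)\big), \tag{4.2}$$
*where $x_j$ and $u_j$ are the indices and bodies of the $q$ ticks. In the setting of Lemma 8, with flip probability $1/4$, we have $h\le\log k-N^{-3}$ for large $N$.*

**Proof.** After a start and $i<q$ ticks, the bit written in register $i+1$ is the sum of the first $i$ terms of (4.2). The other written bits are independent and fair, given the letters so far. After $q$ or more ticks, all of them are independent and fair.

These statements follow by induction. A tick shifts the bits, adds known quantities, and inserts a fresh bit. Its letter depends only on the bit that it discards. This proves the first two assertions.

Informative letters have frequency
$$\pi(c=\ell,\ x>N)\cdot\mu(\{1,\dots,N\})^q=\Theta(N^{-2}).$$
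Each has conditional entropy below $\log k$ by a positive constant. ∎

## 4.3 Proof of Theorem 3

We simulate the output from $q$-sparse parity samples on the $qN$ variables $s_j(x)$. Choose the permutations of the index at random.

Keep only samples that contain one variable for each $j$. Their index tuples are uniform on $\{1,\dots,N\}^q$. The law $\mu$ can be computed by solving a linear system in $O(\ell N)$ unknowns, and it is nearly uniform. Rejection sampling therefore makes the indices independent, each with law $\mu(\cdot\mid x\le N)$. Both steps retain a constant fraction of the samples.

After each start, toss a coin to decide whether the next $q$ epochs are all ticks.

- If they are not, generate uniform letters up to the next start, conditioned on this outcome.
- If they are, take a retained sample. Generate $q$ epochs conditioned on its indices, again by rejection. Then emit the informative letter. As its noisy bit, use the sample's bit plus $\sum_j\varphi_j(u_j)$. Continue with uniform letters until the next start.

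By Lemma 9, parity samples produce the output of the hard chain begun at a start. Samples with random bits produce independent uniform letters. By Lemma 8, discarding the first $N$ letters leaves a path exponentially close to stationary.

A conditioned epoch costs $O(N^3)$ expected letters to generate. Thus the simulation has polynomial overhead, with an exponent independent of $q$. We may cut it off at $N$ times its expected running time.

Suppose task 1 could be done in time $(m/\epsilon)^c$. Take $m=N^2$ and $\epsilon=N^{-3}$. For every $q$, we would distinguish $q$-sparse parity with constant advantage in time $N^{5c+O(1)}$, with the exponent independent of $q$. This contradicts the assumption.

An algorithm for task 2 solves task 1. For task 3, replace $Q$ by its equal mixture $Q'$ with the uniform law. Since $nh\le H(\mathcal L_n)\le nh+\log m$, a predictor with $D(\mathcal L_n\|Q)\le1$ satisfies
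$$h\le\frac1n\mathrm E[-\log Q']\le h+\frac{\log m+2}{n}.$$
The middle term can be estimated from polynomially many independent paths. Taking $n=O((1+\log m)/\epsilon)$ again gives discrimination with constant advantage. ∎

# 5 Further Work

1. Determine the complexity at $\lambda=1/\sqrt k$.
2. Theorem 3 lets $C$ grow as $\lambda$ approaches $1/\sqrt k$. Find the threshold for $C=1$, where the hypothesis is a bound on the second singular value of the chain.
3. Our exponent is exponential in $R$, which is itself exponential in the dimension bound of Lemma 2. Find its true dependence on $k$, $C$ and $\lambda$.
4. Below the threshold, can one efficiently output an explicit hmc with polynomially many states? Can one at least output a pseudo-hmc that gives every string nonnegative probability, as proposed in [G, §3.7]?
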